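# When Can Majority Voting Elicit Worker Accuracy? Belief-Free Reward Lotteries for Sincere Crowds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A platform that cannot verify solutions may pay each worker for agreeing with the majority. We ask whether this reward alone can make a worker strictly prefer to report his true accuracy, on one task, when nobody knows how reliable the majority is. We assume binary tasks, risk-neutral workers, a public effort cost, a public no-effort accuracy above 1/2, and sincere peers, who submit their own estimates. A report selects a lottery over the reward, and the worker privately sees the outcome before choosing his effort. For reward caps above an explicit threshold, we characterize when this works over a compact set of beliefs that spans an interval of reliabilities: the chance of being paid without effort must be a strictly monotone Lipschitz function of the majority's reliability. If ties are rewarded, truthful reporting can therefore be made dominant against sincere peers exactly when the number of workers is even. For an odd number, one fixed menu of lotteries is still exactly truthful in every symmetric sincere equilibrium, for every accuracy distribution. Finally, in an even crowd, a menu under which neither the truthful report nor the effort depends on beliefs must put more accurate workers to work strictly less often. We give the sharp bound on this loss of effort.**

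## I. Introduction

### A. Motivations

In information elicitation without verification (IEWV), a platform collects solutions that it cannot check, as in image labeling and peer grading. A common incentive is the *consistency reward*, paid when a worker's solution matches the majority of his peers. The platform would also like to know how accurate its workers are. When accuracy is redrawn for each task, a worker's record does not reveal it, so it is natural to ask him.

Huang, Yu, Huang, and Berry [1], [2] proposed doing so with consistency rewards alone, in the spirit of the cost-learning mechanism of Liu and Chen [3]. In [1], a report above a random threshold earns a reward computed from the other workers' reports, and a report below it earns nothing. The stated guarantee is an $O(\sqrt{\ln T/T})$-approximate equilibrium over $T$ tasks, for workers who know the accuracy distribution. If the peers' behavior is held fixed, however, the highest report is best. Any incentive to be honest must come from the way a report changes that behavior.

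There is a reason to expect beliefs about peers to matter. The value of effort is proportional to the product of the worker's own gain in accuracy and the reliability of the majority. A strong worker in a weak crowd thus resembles a weak worker in a strong crowd. This leads to two questions:

- Can a consistency reward elicit accuracy exactly, whatever the worker believes about his peers?
- If it can, what must the rewards and the resulting effort look like?

Earlier work avoids this confounding with additional resources. Surrogate scoring rules use known error rates for the reference, or estimate them from many tasks [4]. Kong's dominantly truthful mechanism elicits answers from a batch of tasks [5]. Kong and Schoenebeck elicit forecasts on a single task in equilibrium, using a known prior [6]. Worker quality has also been elicited against the requester's own reference data [7] and through audits [8]. We use one task, no verification, and no payment other than the consistency reward.

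Our instrument is a menu of lotteries that are resolved before the worker acts. This device is due to Castiglioni, Marchesi, and Gatti [9], and Guruganesh et al. [10] showed that it can screen agents even with linear contracts. Those papers maximize profit when each type's success probabilities are known. Here the probabilities also depend on peers of unknown quality. The idea of identifying beliefs through an agent's influence on the outcome goes back to Drèze [11]. In our setting, the worker's own effortless answer has a known accuracy and serves as the yardstick.

### B. Key Contributions

The results hold in the model of Section II, with sincere peers and a reward cap above the threshold $R^*$ defined there. To our knowledge, they are the first characterization of belief-free accuracy elicitation by consistency rewards.

- *Characterizing belief-free elicitation*: We give a necessary and sufficient condition on an admissible set of beliefs for a truthful menu to exist (Theorem 1).
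- *Classifying agreement rules*: Dominant-strategy elicitation in one slot is possible exactly for *balanced* rules. The majority rule of [1] is balanced exactly when the crowd is even (Theorem 2). In that case an explicit two-point lottery suffices (Proposition 1).
- *Learning for every crowd size*: For odd crowds and symmetric beliefs, we find all tie rules that permit a truthful menu (Theorem 3). Under the rule of [1], reports can be made exact in every symmetric sincere equilibrium, leaving only sampling error (Corollary 1).
- *Pricing truthfulness in effort*: For balanced rules and belief-free menus with predictable effort, effort must decrease with accuracy. For balanced majority rules, our lottery attains the smallest possible decrease at its incentive strength (Theorem 4).

Section II gives the model and Section III the explicit mechanism. Sections IV and V treat the workers and the platform. Section VI gives examples, and Section VII concludes. All proofs are in the Appendix.

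## II. Model

We use the model of [1], with a general agreement rule. We assume that workers optimize slot by slot and, unlike in [1], that each sees only his own reward.

### A. Workers' Decisions and Payoffs

*1) Workers and Tasks:* There are $N\ge2$ risk-neutral workers and one binary task per slot. Without effort, a worker's estimate is correct with probability $p_L$. With effort, which costs $c>0$, it is correct with a privately known probability $p\in[p_H,1]$. The constants $c$ and $1/2<p_L<p_H<1$ are public. Errors are independent given accuracies and efforts. We write
$$d=p_L-\tfrac12,\qquad x=p-p_L\in X=[\underline x,\bar x]=[p_H-p_L,\;1-p_L],$$
and call $x$ the worker's *gain*. Reporting an accuracy is the same as reporting a gain $b\in X$.

A worker submits either his estimate or its opposite. He is *sincere* if he always submits his estimate. As in [1], coordination on a fixed label is outside the model.

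*2) Agreement Rules:* Let $n=N-1$. Set $s_j=1$ if peer $j$ agrees with the worker and $s_j=-1$ otherwise. The worker receives his reward with probability $\phi(\mathbf s)$, where $\phi:\{-1,1\}^n\to[0,1]$ is fixed, nonconstant, and nondecreasing in each coordinate.

The *majority rule with tie parameter* $\lambda\in[0,1]$ has $\phi=1$, $\lambda$, or $0$ according as $\sum_js_j$ is positive, zero, or negative. The rule of [1] has $\lambda=1$.

A rule is *balanced* if $\phi(\mathbf s)+\phi(-\mathbf s)$ is constant. A majority rule is balanced exactly when $N$ is even or $\lambda=1/2$.

*3) Beliefs:* Let $\mathbf Y\in\{-1,1\}^n$ record which peers submit the correct solution, and define
$$\alpha=\tfrac12\mathbb E[\phi(\mathbf Y)+\phi(-\mathbf Y)],\qquad \rho=\mathbb E[\phi(\mathbf Y)-\phi(-\mathbf Y)],\qquad z=\alpha+d\rho. \tag{1}$$
A solution that is correct with probability $p$ is paid with probability $\alpha+\rho(p-\frac12)$. A sincere worker is therefore paid with probability $z$ without effort and $z+\rho x$ with effort. We call $\rho$ the *reliability* of the peers and $\beta=(\rho,z)$ the worker's *belief*.

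Suppose that sincere peers are independently correct with probabilities $\mathbf m\in[p_L,1]^n$. Let $\mathcal B_{\rm all}$ be the set of resulting beliefs, and let $\mathcal B_{\rm sym}$ be the subset with $m_1=\dots=m_n$.

A set $\mathcal B\subset(0,1]\times[0,1]$ is *admissible* if it is compact and its $\rho$-values form an interval $[\rho_-,\rho_+]$ with $\rho_-<\rho_+$. Both $\mathcal B_{\rm all}$ and $\mathcal B_{\rm sym}$ are admissible, with the same interval. Indeed, $\rho$ is nondecreasing in each $m_j$, and on the diagonal it is a nonconstant polynomial that vanishes at $1/2$. Since $\rho>0$, sincerity is a best response to sincere peers. We set
$$R^*=\frac{c}{\rho_-\underline x},$$
the smallest reward at which effort is optimal for every gain and belief.

### B. Interactions between Workers and Platform

Each slot has three periods. In Period I, workers report their gains. In Period II, the platform draws rewards in $[0,R^{\max}]$ and tells each worker his own. In Period III, workers choose effort and submit solutions.

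A *one-slot mechanism* maps the profile of reports to a joint distribution of rewards. A *menu* is the special case in which each reward is drawn independently from a distribution $\mu_b$ that depends measurably on the worker's own report $b$. A worker with gain $x$ and belief $\beta$ who reports $b$ and then acts optimally earns
$$V(b;x,\beta)=zM(b)+G_b(\rho x), \tag{2}$$
where
$$M(b)=\int R\,d\mu_b(R),\qquad G_b(y)=\int(Ry-c)^+\,d\mu_b(R).$$

**Definition 1.** *A menu is* truthful on $\mathcal B$ *if $V(x;x,\beta)>V(b;x,\beta)$ for all $\beta\in\mathcal B$ and all distinct $x,b\in X$. It has* strength $k>0$ *if this difference is always at least $k\rho(x-b)^2$. A one-slot mechanism is* dominant-strategy truthful *if the true gain is each worker's unique optimal report, for all accuracies and all sincere strategies of his peers.*

Strictness is essential, since a constant reward makes every report optimal.

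**Problem 1.** *Determine the belief sets and agreement rules for which truthful elicitation is possible.*

## III. Reward Lottery Mechanism

In this section, we give an explicit menu for balanced majority rules, for which $\alpha=1/2$. Define
$$\pi(b)=(p_L+b)(1-p_L-b),\qquad h(b)=2\bar x\,\pi(\underline x)+b^2-\underline x^2.$$
For $R_0\ge R^*$ and $0<\theta<1/h(\bar x)$, let
$$q(b)=1-\theta h(b),\qquad R^+(b)=\frac{R_0+4cd\theta b}{q(b)},\qquad R^-(b)=\frac{2c\,\pi(b)}{h(b)}. \tag{3}$$
The largest reward is $R^+(\bar x)$. If $R^{\max}>R^*$, the cap is respected by taking $R_0=R^*$ and $\theta$ small.

> **Mechanism 1** Reward Lottery Mechanism
>
> In each slot, independently for each worker:
>
> **Step 1 (Report):** The worker reports $b\in X$.
>
> **Step 2 (Lottery):** The platform offers him $R^+(b)$ with probability $q(b)$, and $R^-(b)$ otherwise.
>
> **Step 3 (Payment):** The worker chooses his effort and solution. The offered reward is paid according to the majority rule.

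The high reward always justifies effort, and the low reward never makes it profitable. Writing $W=qR^+$ and $Z=(1-q)R^-$, the payoff is
$$V=\Big[\tfrac12\big(W(b)+Z(b)\big)-cq(b)\Big]+\rho\Big[(d+x)W(b)+dZ(b)\Big]. \tag{4}$$
The design makes the first bracket constant: a higher report lowers the expected reward, and saves exactly enough effort cost to compensate. The second bracket is a quadratic score for $x$. The unknown $\rho$ only multiplies that score, so it cannot change the best report.

## IV. Worker Decisions

We first describe behavior under Mechanism 1.

**Proposition 1.** *Consider Mechanism 1 with a balanced majority rule. For all $x,b\in X$ and $\rho\in[\rho_-,1]$, it is optimal to be sincere, to exert effort at $R^+(b)$, and to exert none at $R^-(b)$. Moreover,*
$$V(x;x,\beta)-V(b;x,\beta)=2cd\theta\,\rho\,(x-b)^2. \tag{5}$$

The worker needs no estimate of his peers' accuracy or effort. Since his prescribed actions are optimal at every $\rho$, they also remain an equilibrium if all rewards are announced publicly.

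Next, we consider arbitrary menus and beliefs.

**Theorem 1.** *Let $\mathcal B$ be admissible.*

*(i) If $R^{\max}>R^*$, a menu truthful on $\mathcal B$ exists if and only if $\mathcal B$ is the graph $z=\zeta(\rho)$ of a strictly monotone Lipschitz function.*

*(ii) In every menu truthful on $\mathcal B$, the mean reward $M$ is strictly decreasing if $\zeta$ is increasing, and strictly increasing if $\zeta$ is decreasing.*

*(iii) If $R^{\max}<R^*$, no menu is truthful on $\mathcal B$.*

By (2), a worker's preferences over lotteries depend only on $z$ and $\rho x$. To isolate $x$, the no-effort probability $z$ must reveal $\rho$. Theorem 1 identifies exactly what more is needed for a single accuracy report to be optimal at every belief.

The function $\zeta$ need not be affine. In classical property elicitation, the distributions that share an optimal report must form a convex set [12]. Here they may form a curve, because the later choice of effort makes the payoff nonlinear in the success probabilities.

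## V. Platform's Reward Design

### A. Choice of Agreement Rule

We first identify the rules that support dominant strategies.

**Theorem 2.** *Let $R^{\max}>R^*$. A dominant-strategy truthful one-slot mechanism exists if and only if the agreement rule is balanced. In particular, under the majority rule with $\lambda=1$, one exists if and only if $N$ is even.*

The impossibility covers mechanisms that use the peers' reports. For an odd crowd, a fair coin is the only tie parameter that avoids it. More is possible if workers regard their peers symmetrically.

**Theorem 3.** *Let $N$ be odd and $R^{\max}>R^*$. Under the majority rule with tie parameter $\lambda$, a menu truthful on $\mathcal B_{\rm sym}$ exists if and only if*
$$\lambda\le p_L\quad\text{or}\quad\lambda=1.$$
*Its mean reward must strictly decrease with the report in the first case, and strictly increase in the second.*

The rule of [1] is thus an isolated feasible point. Under it, a worker in an odd crowd who exerts no effort is paid *less* often as his peers improve together, because ties become rarer.

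We can now return to the learning problem of [1]. Suppose accuracies are drawn independently across workers and slots from a distribution $F$ known to the workers. Let $\tilde F_T$ be the empirical distribution function of the accuracies reported in $T$ slots.

**Corollary 1.** *Use the majority rule with $\lambda=1$. Let $N\ge2$, $R^{\max}>R^*$, and $\delta\in(0,1)$. There is a menu with the following properties for every $F$.*

*(i) The slot game has a symmetric sincere Bayesian Nash equilibrium. In every such equilibrium, reports are truthful and each worker exerts effort with probability at least $1-\delta$.*

*(ii) If such an equilibrium is played in each slot, then for every $\psi\in(0,1)$, with probability at least $1-\psi$,*
$$\sup_p|\tilde F_T(p)-F(p)|\le\sqrt{\frac{\ln(2/\psi)}{2NT}}. \tag{6}$$

Compared with the guarantees stated in [1], the equilibrium is exact from the first slot, and the additional $O(\sqrt{\ln T/T})$ error term is absent. For even $N$, Mechanism 1 needs neither symmetry nor knowledge of $F$.

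### B. Effort Cost of Truthfulness

A platform may also want to anticipate effort. We say that a menu has *predictable effort* on $\mathcal B$ if one effort rule $e(x,R)\in[0,1]$ is optimal for truthful workers at every belief in $\mathcal B$, for $\mu_x$-almost every $R$. The effort probability is then $q(x)=\int e(x,R)\,d\mu_x(R)$. Mechanism 1 has this property.

**Theorem 4.** *Suppose a menu is truthful and has predictable effort on an admissible set $\mathcal B$.*

*(i) The function $\zeta$ is affine. Hence the menus of Theorem 3 cannot have predictable effort unless $\lambda=1/2$.*

*(ii) If the rule is balanced and $\mathcal B=\mathcal B_{\rm all}$, then $q$ is strictly decreasing.*

*(iii) If, in addition, the rule is a majority rule and the menu has strength $k$, then*
$$q(x')-q(x)\ge\frac{k}{2cd}\,(x^2-x'^2)\qquad\text{for all }x'<x. \tag{7}$$
*Mechanism 1 attains equality for all $x'<x$, with $k=2cd\theta$.*

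The threshold rule of [1] assigns effort to higher reports. Part (ii) shows that a belief-free menu with predictable effort must do the reverse.

Since $q$ is a probability, (7) also gives
$$k\le\frac{2cd}{\bar x^2-\underline x^2}, \tag{8}$$
however large the reward cap is. Mechanism 1 reaches a third of this bound when the cap is large enough, because
$$h(\bar x)=(\bar x-\underline x)(2\bar xp_H+\bar x+\underline x)<3(\bar x^2-\underline x^2).$$

Finally, two obstacles persist even if workers may send richer messages.

**Proposition 2.** *In each case below, there are two workers with different gains, and with beliefs in $\mathcal B_{\rm all}$, who rank all reward lotteries identically.*

*(i) $N$ is odd and the rule is the majority rule with $\lambda=1$.*

*(ii) The rule is balanced and the cost $c$ is private, ranging over a nondegenerate interval.*

No menu can strictly separate such workers. Part (ii) shows that the extension to private costs proposed in [1] has no belief-free solution by menus, even if costs are reported too.

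## VI. Numerical Results

We illustrate the results with $c=1$, $p_L=0.7$, $p_H=0.8$, and $\lambda=1$. All values follow directly from the formulas above.

**An even crowd.** For $N=4$, we have $\rho_-=0.568$ and $R^*\approx17.6$. Mechanism 1 with $R_0=18$ and $\theta=2.5$ gives the following menu.

| Reported accuracy | $q$ | $R^+$ | $R^-$ | Mean reward | Payoff if $p=0.9$ |
|---|---|---|---|---|---|
| 0.8 | 0.760 | 23.95 | 3.33 | 19.00 | $8.74+7.44\rho$ |
| 0.9 | 0.685 | 26.86 | 1.43 | 18.85 | $8.74+7.45\rho$ |
| 1.0 | 0.560 | 33.21 | 0 | 18.60 | $8.74+7.44\rho$ |

The true report wins at every $\rho$, with strength $k=1$. The margin is small relative to the rewards, but by (8) no menu with predictable effort has strength above $5$.

**An odd crowd.** Let $N=3$. Compare a worker of accuracy $1$ whose peers are correct with probabilities $(0.7,0.7)$ and a worker of accuracy $0.9$ whose peers are correct with probabilities $(0.7,0.9)$. Both are paid with probability $0.79$ without effort and $0.91$ with effort. They value every lottery equally.

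## VII. Conclusion

For sincere crowds with a public effort cost and no-effort accuracy, and reward caps above $R^*$, we determined when a consistency reward can elicit accuracy independently of beliefs. Dominant-strategy elicitation in one slot requires a balanced rule. If a menu must also make effort predictable, it must leave the most accurate workers idle most often.

We have not treated the boundary case $R^{\max}=R^*$, asymmetric equilibria in odd crowds, or mechanisms that tie future rewards to past outcomes. It is also open how far strength can exceed (8) when effort may depend on beliefs.

## Appendix

### A. Proof of Proposition 1

Sincerity is optimal because $\rho>0$. At reward $R$, effort changes the payoff by $R\rho x-c$. Since $R^+(b)>R^*$, this is positive at $R^+(b)$.

On $X$, the function $\pi$ is nonnegative and decreasing, and $h$ is positive and increasing. Hence $R^-(b)\le R^-(\underline x)=c/\bar x$, and effort gains nothing at $R^-(b)$. This proves (4) for every report, true or false.

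Since $\pi(b)=\frac14-(d+b)^2$ and $Z=2c\theta\pi$, we have
$$W'=4cd\theta,\qquad Z'=-4c\theta(d+b),\qquad q'=-2\theta b.$$
The first bracket of (4) therefore has derivative zero in $b$, and the second has derivative $4cd\theta(x-b)$. Integrating gives (5). ∎

### B. Two Identities

We adapt the monotonicity and envelope arguments of [13]. Fix a menu truthful on $\mathcal B$.

*Swap identity.* Let $\beta=(\rho,z)$ and $\beta'=(\rho',z')$ lie in $\mathcal B$, and let $x'<x$ satisfy $\rho x=\rho'x'$. The terms involving $G$ in (2) cancel, so
$$\big[V(x;x,\beta)-V(x';x,\beta)\big]+\big[V(x';x',\beta')-V(x;x',\beta')\big]=(z'-z)\big[M(x')-M(x)\big]. \tag{9}$$
The left side is strictly positive.

*Envelope identity.* Fix $\beta$ and an effort rule $e$ that is optimal for truthful workers at $\beta$. Put $U(v)=V(v;v,\beta)$ and $w(v)=\int R\,e(v,R)\,d\mu_v(R)$. A worker with gain $x$ can copy the report and effort rule of gain $v$, so
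$$U(x)\ge U(v)+\rho w(v)(x-v).$$
Thus $U$ is convex on $X$, with a subgradient $\rho w(v)\in[0,R^{\max}]$ at every $v\in X$. It is therefore Lipschitz, and
$$U(x)-U(x')=\rho\int_{x'}^xw(v)\,dv. \tag{10}$$

In particular, choose $e=\mathbf 1\{R\rho v>c\}$ and write $w(v,\rho)$ for the resulting $w$. This function is nonnegative and nondecreasing in $\rho$, and it does not involve $z$. By (2) and (10),
$$z\big[M(x')-M(x)\big]=G_x(\rho x)-G_{x'}(\rho x')-\rho\int_{x'}^xw(v,\rho)\,dv. \tag{11}$$

### C. Proof of Theorem 1

**Necessity in (i), and part (ii).** Suppose a truthful menu exists.

*Step 1: $\mathcal B$ is a continuous graph.* Take any two beliefs with $1<\rho'/\rho\le\bar x/\underline x$. Apply (9) with $x'=\underline x$ and $x=\underline x\rho'/\rho$. It gives $z\ne z'$ and $M(x')\ne M(x)$.

Fix one such pair of gains. Then (11) expresses $z$ as a function $\zeta(\rho)$ throughout $\mathcal B$. Its graph is compact, so $\zeta$ is continuous.

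*Step 2: Monotonicity.* By Step 1, $\zeta$ is injective on every subinterval whose endpoints have ratio at most $\bar x/\underline x$. It is therefore strictly monotone on each of them. Overlapping subintervals share a direction, so $\zeta$ is strictly monotone on $[\rho_-,\rho_+]$. Let $\sigma=1$ if it increases and $\sigma=-1$ otherwise.

If $1<x/x'\le\rho_+/\rho_-$, apply (9) with $\rho=\rho_-$ and $\rho'=\rho_-x/x'$. It gives $\sigma[M(x')-M(x)]>0$. Any two gains are joined by finitely many such steps, which proves (ii).

*Step 3: The Lipschitz bound.* Let $D=M(\underline x)-M(\bar x)$, so that $\sigma D>0$. By (11),
$$D\zeta(\rho)=G_{\bar x}(\rho\bar x)-G_{\underline x}(\rho\underline x)-\rho\int_Xw(v,\rho)\,dv.$$
The first term on the right is Lipschitz in $\rho$ with constant $R^{\max}\bar x$. Both subtracted terms are nondecreasing in $\rho$. Hence, for $\rho<\rho'$,
$$0<D\big[\zeta(\rho')-\zeta(\rho)\big]\le R^{\max}\bar x\,(\rho'-\rho).$$

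**Sufficiency in (i).** Let $\zeta$ be strictly monotone and Lipschitz, with direction $\sigma$. Extend it continuously to $(0,\infty)$ with slope $\sigma$ outside $[\rho_-,\rho_+]$. On $J=[y_-,y_+]=[\rho_-\underline x,\rho_+\bar x]$, define
$$\Phi_b(y)=\int_{\underline x}^b\zeta(y/v)\,dv=y\int_{y/b}^{y/\underline x}\frac{\zeta(u)}{u^2}\,du.$$
The second form gives
$$y\Phi_b'(y)=\Phi_b(y)+\underline x\,\zeta(y/\underline x)-b\,\zeta(y/b).$$
Thus $\Phi_b'$ is Lipschitz, and almost everywhere
$$\Phi_b''(y)=\frac{\zeta'(y/\underline x)-\zeta'(y/b)}{y}.$$
We fix a bounded Borel version of $\zeta'$. Then $\Phi_b$, $\Phi_b'$, and $\Phi_b''$ are bounded on $J$, uniformly in $b$.

We now construct uniformly bounded functions $f_b$ on $[0,R^{\max}]$ such that
$$\int f_b\,dR=0,\qquad\int Rf_b\,dR=-(b-\underline x),\qquad\int(Ry-c)^+f_b\,dR=\Phi_b(y)\quad(y\in J). \tag{12}$$
The middle piece recovers a density from a second derivative, as in option pricing [14]. For the outer pieces, note that an affine function on a nondegenerate interval can be given any integral and first moment, and its coefficients are linear in those two numbers.

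1. On $[c/y_+,c/y_-]$, set $f_b(R)=cR^{-3}\Phi_b''(c/R)$. With $t=c/R$, its contribution to the last integral in (12) is
$$\int_J(y-t)^+\Phi_b''(t)\,dt=\Phi_b(y)-\Phi_b(y_-)-\Phi_b'(y_-)(y-y_-).$$

2. The interval $(c/y_-,R^{\max}]$ is nondegenerate, since $c/y_-=R^*$. On it, take $f_b$ affine with first moment $\Phi_b'(y_-)$ and integral $[y_-\Phi_b'(y_-)-\Phi_b(y_-)]/c$. Here $Ry>c$ for all $y\in J$, so the contribution is $\Phi_b(y_-)+\Phi_b'(y_-)(y-y_-)$.

3. On $[0,c/y_+)$, we have $(Ry-c)^+=0$ for all $y\in J$. Take $f_b$ affine so that the first two equations in (12) hold.

All three pieces are uniformly bounded and jointly measurable in $(b,R)$. For small $\eta>0$, the functions
$$\frac1{R^{\max}}+\sigma\eta f_b(R)$$
are therefore probability densities, and they define a menu. For $\beta=(\rho,\zeta(\rho))$, equations (2) and (12) give
$$V(b;x,\beta)=V_0(x,\beta)+\eta\int_{\underline x}^b\sigma\big[\zeta(\rho x/v)-\zeta(\rho)\big]\,dv,$$
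where $V_0$ is the value of the uniform lottery. The integrand is positive for $v<x$ and negative for $v>x$. Hence $b=x$ is the unique maximizer.

**Part (iii).** If $R^{\max}<R^*$, there are two distinct gains near $\underline x$ with $R^{\max}\rho_-x<c$. At a belief with $\rho=\rho_-$, both value report $b$ at $zM(b)$. They cannot have different unique optimal reports. ∎

### D. Proof of Theorem 2

We first show that a dominant-strategy truthful mechanism exists exactly when some menu is truthful on $\mathcal B_{\rm all}$.

Given such a menu, fix the peers' accuracies and sincere strategies. Their solutions are independently correct with probabilities in $[p_L,1]$, and are unaffected by the worker's report or reward. His belief lies in $\mathcal B_{\rm all}$, so his unique optimal report is the truth.

Conversely, given such a mechanism, fix the peers' reports. The marginal distribution of the worker's reward is then a menu. Let the peers have accuracy $1$ and exert effort independently with fixed probabilities, ignoring their rewards. This produces every $\mathbf m\in[p_L,1]^n$, so the menu is truthful on $\mathcal B_{\rm all}$.

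If $\phi$ is balanced, then $\alpha$ is constant. The set $\mathcal B_{\rm all}$ is the graph of $\alpha+d\rho$ with $d>0$, and Theorem 1 applies.

Now suppose a menu is truthful on $\mathcal B_{\rm all}$. By Theorem 1, $\alpha(\mathbf m)=f(\rho(\mathbf m))$ on $[p_L,1]^n$, where $f(\rho)=\zeta(\rho)-d\rho$. By (1), $\alpha$ and $\rho$ are polynomials that are affine in each $m_j$ separately.

Choose an interior point $\mathbf m^0$ at which some partial derivative of $\rho$ is nonzero. Varying that coordinate alone shows that $f$ is affine on a neighborhood of $\rho(\mathbf m^0)$. Thus $\alpha=a_0+a_1\rho$ near $\mathbf m^0$, for some constants $a_0,a_1$. Being a polynomial identity, this holds everywhere.

Replacing $\mathbf m$ by $\mathbf 1-\mathbf m$ preserves $\alpha$ and negates $\rho$. Hence $a_1=0$ and $\alpha\equiv a_0$. Evaluating at $\mathbf m\in\{0,1\}^n$ gives $\phi(\mathbf s)+\phi(-\mathbf s)=2a_0$ for every $\mathbf s$. ∎

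### E. Proof of Theorem 3

Write $n=2r$. Let $B\sim\mathrm{Bin}(2r,m)$ count the correct peers, and put $\tau=\Pr(B=r)$. Then
$$\rho=2\Pr(B>r)+\tau-1,\qquad z=\tfrac12+(\lambda-\tfrac12)\tau+d\rho.$$
Let $g(m)=r\binom{2r}{r}[m(1-m)]^{r-1}$. The derivatives of $\Pr(B>r)$ and $\tau$ in $m$ are $mg(m)$ and $(1-2m)g(m)$. Therefore
$$\rho'(m)=g(m),\qquad z'(m)=\ell(m)g(m),\qquad \ell(m)=d-(2\lambda-1)(m-\tfrac12). \tag{13}$$
Since $g>0$ on $[p_L,1)$, the set $\mathcal B_{\rm sym}$ is the graph of a Lipschitz function with slope $\ell(m)$.

The affine function $\ell$ has endpoint values
$$\ell(p_L)=2d(1-\lambda),\qquad \ell(1)=p_L-\lambda.$$
On $(p_L,1)$, it is positive if $\lambda\le p_L$, negative if $\lambda=1$, and changes sign otherwise. Theorem 1 gives both claims. ∎

### F. Proof of Corollary 1

By Proposition 1 for even $N$ and Theorem 3 for odd $N$, some menu is truthful on $\mathcal B_{\rm sym}$. Use it with probability $\delta$, and offer $R^{\max}$ otherwise. The mixed menu $(\mu_b)$ is still truthful, and effort is strictly optimal at $R^{\max}$.

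In a symmetric sincere equilibrium, the peers are independently correct with a common probability in $[p_L,1]$. Each belief thus lies in $\mathcal B_{\rm sym}$, which gives the claims on reports and effort.

For existence, define
$$\Gamma(m)=p_L+\mathbb E\Big[x\,\mu_x\{R:R\rho(m)x>c\}\Big],$$
where $p_L+x\sim F$. This is the probability that a best-responding worker is correct when each peer is correct with probability $m$. It is a nondecreasing map of $[p_L,1]$ into itself, so it has a fixed point by Tarski's theorem. The corresponding strategies form an equilibrium.

The reports are therefore $NT$ independent samples from $F$. The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that
$$\Pr\Big(\sup_p|\tilde F_T(p)-F(p)|>t\Big)\le2e^{-2NTt^2},$$
which gives (6). ∎

### G. Proof of Theorem 4

With a belief-independent effort rule, $w$ and $q$ do not depend on $\rho$, and
$$U(x)=\zeta(\rho)M(x)+\rho xw(x)-cq(x).$$
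Substituting into (10), for $x'<x$ we obtain
$$\zeta(\rho)\big[M(x)-M(x')\big]=c\big[q(x)-q(x')\big]+\rho\Big[\int_{x'}^xw(v)\,dv-xw(x)+x'w(x')\Big]. \tag{14}$$

(i) Since $M(x)\ne M(x')$, equation (14) makes $\zeta$ affine. The slope in (13) is constant only when $\lambda=1/2$.

(ii) For a balanced rule, $\zeta(\rho)=\alpha+d\rho$ with constant $\alpha>0$. Comparing constant terms in (14) gives
$$c\big[q(x)-q(x')\big]=\alpha\big[M(x)-M(x')\big]. \tag{15}$$
By Theorem 1(ii), $M$ is strictly decreasing. Hence so is $q$.

(iii) Let $1<x/x'\le\rho_+/\rho_-$, and take $\rho=\rho_-$ and $\rho'=\rho x/x'$. Strength $k$ and (9) give
$$d(\rho'-\rho)\big[M(x')-M(x)\big]\ge k(\rho+\rho')(x-x')^2.$$
Since $(\rho+\rho')/(\rho'-\rho)=(x+x')/(x-x')$, this says
$$M(x')-M(x)\ge\frac kd\,(x^2-x'^2).$$
Summing over a fine partition extends the inequality to all $x'<x$. Equation (15) with $\alpha=1/2$ then gives (7). Equality for Mechanism 1 follows from (3) and (5). ∎

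### H. Proof of Proposition 2

Dividing (2) by $c$ shows that a worker's ranking of lotteries depends only on $(z/c,\ \rho x/c)$.

(i) By symmetry, each partial derivative of $\rho$ or $z$ at $\mathbf m=(p_L,\dots,p_L)$ is $1/n$ times the corresponding derivative in (13). For $\lambda=1$, we have $\ell(p_L)=0$. Thus $\partial z/\partial m_1=0$ and $\partial\rho/\partial m_1>0$ at this point.

Both functions are affine in $m_1$. Raising $m_1$ slightly therefore leaves $z$ unchanged and raises the reliability to some $\rho'>\rho_-$. Gain $\bar x$ at the first belief and gain $\bar x\rho_-/\rho'\in X$ at the second give the same ranking.

(ii) Take $x$, $\rho$, and $c$ in the interiors of their ranges. Choose $\rho'$ slightly above $\rho$, and set
$$z'=\alpha+d\rho',\qquad c'=\frac{cz'}{z},\qquad x'=x\,\frac{\rho/z}{\rho'/z'}.$$
These values remain in range, and $(z'/c',\ \rho'x'/c')=(z/c,\ \rho x/c)$. Since $\alpha>0$, the ratio $\rho/(\alpha+d\rho)$ is strictly increasing. Hence $x'<x$. ∎
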